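# Causal Network Learning from $\log^*\omega+O(1)$ Edge-Deleting Interventions with Unknown Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how many experiments are needed to orient a causal network by merging the graphs learned from edge-deleting interventions. An experiment blocks a chosen set of links. We do not know which end of a blocked link is the manipulated variable, and we observe only the skeleton and v-structures of the remaining graph. For ordinary hard or soft interventions, the optimal number of experiments is $\lceil\log_2\omega\rceil$, where $\omega$ is the size of the largest undirected clique of the essential graph. We first determine what merging can identify. Next we give an adaptive design that finds every identifiable direction with at most $\log^*\omega+8$ experiments, where $\log^*$ is the iterated logarithm. Then we prove a matching lower bound from Ramsey's theorem, which holds even if the exact distributions and the targets are disclosed after each experiment. The two bounds give the optimum for every Markov equivalence class up to an additive constant. Finally we show that $(1+o(1))\log^{(r)}\omega$ experiments are optimal with $r$ rounds of adaptivity, and that randomization saves at most a constant in the worst case.

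## 1. Introduction

A directed acyclic graph (DAG) representing a causal network is determined by observational data only up to Markov equivalence. The remaining directions must come from experiments, and the number of experiments required has been studied at length (Eberhardt et al., 2005; He and Geng, 2008).

Let $\omega$ be the size of the largest undirected clique of the essential graph. Hauser and Bühlmann (2014) prove the conjecture of Eberhardt (2008) that $\lceil\log_2\omega\rceil$ hard interventions are sufficient and in the worst case necessary, even when they are chosen adaptively and have arbitrarily many targets. Soft interventions lead to the same equivalence classes (Yang et al., 2018), and hence to the same number. Hu et al. (2014) show that randomized designs need $\Theta(\log\log p)$ experiments in the worst case for $p$ variables. Choo and Shiragur (2023) study designs with few rounds of adaptivity.

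A hard intervention removes all edges into a target, and a soft intervention removes none. He and Geng (2016) allow an intervention to remove some of them, with the targets unknown. Their graph-merging method learns a graph from each experiment and collects the v-structures, which can orient edges that observational data cannot. Mascaro and Castelletti (2023) characterize equivalence under unknown interventions that modify parent sets. Chang and Taskin (2026) give sufficient conditions under which several DAGs identify their common order as far as possible. Interventions on individual edges have also been used to define causal effects (Janzing et al., 2013; Shpitser and Tchetgen Tchetgen, 2016). To our knowledge, nobody has asked how many edge-deleting experiments graph merging needs.

In this paper, we answer this question. Although these interventions lie between hard and soft ones, the answer is not logarithmic. For each Markov equivalence class $\mathcal G$ we define an explicit number $\lambda(\mathcal G)\le\log^*\omega$, and we prove that the optimal number $m(\mathcal G)$ of experiments satisfies
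$$\lambda(\mathcal G)-1\;\le\;m(\mathcal G)\;\le\;\lambda(\mathcal G)+10 .$$
If the DAGs in the class have no v-structures, then $\lambda(\mathcal G)=\log^*\omega-O(1)$.

Both bounds come from Ramsey theory. Whatever links are blocked in a clique of size $\omega$, some set of order $\log\omega$ vertices has all its links blocked or all retained. If these vertices come first in the causal order, their relative order stays hidden. Conversely, blocking along a random graph reveals many parents of all but $O(\log\omega)$ vertices of every clique. We recurse on the exceptional vertices, and one last experiment uses the revealed parents to settle all the others. A similar repeated logarithmic reduction is familiar from distributed graph coloring (Linial, 1992). A Ramsey-type theorem also appears in Eberhardt (2008), in the discussion of vertex interventions.

Section 2 sets up the model. Section 3 contains the merging method, the design and the lower bounds. Section 4 compares the numbers of experiments, and Section 5 discusses the scope of the results.

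## 2. Causal network model and link-blocking interventions

In this section, we collect the standard facts that we use, and then define the experiments.

### 2.1 Causal network model

Let $G$ be a DAG on a set $X$ of $p$ variables, with no latent confounders. We write $pa(v)$ for the parent set of $v$. A *link* is an edge of the skeleton of $G$. A *v-structure* is a triple $u\to v\leftarrow w$ with $u,w$ non-adjacent. The *pattern* of a DAG consists of its skeleton and its v-structures, and two DAGs are Markov equivalent exactly when they have the same pattern (Verma and Pearl, 1990). Let $\mathcal G$ be the equivalence class of $G$.

An edge $a\to b$ is *covered* if $pa(b)=pa(a)\cup\{a\}$. An ordering of an undirected graph is *perfect* if the earlier neighbors of each vertex form a clique. We use four known facts.

**(F1)** Reversing a covered edge gives a Markov equivalent DAG (Chickering, 1995).

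**(F2)** The links whose direction varies over $\mathcal G$ divide $X$ into connected *chain components*. Each component $\tau$ induces a chordal subgraph of the skeleton. There is a set $R_\tau$ which, in every member of $\mathcal G$, is the set of parents outside $\tau$ of every vertex of $\tau$. Orienting each component along a perfect ordering gives a member of $\mathcal G$ (Andersson et al., 1997; Hauser and Bühlmann, 2012).

**(F3)** Every clique of a chordal graph is an initial segment of a perfect ordering (Dirac, 1961). Induced subgraphs of chordal graphs are chordal. Greedy coloring along a perfect ordering properly colors a chordal graph of clique number at most $k$ from any lists of $k$ colors.

**(F4)** If the edges of a complete graph on $(b+1)^{a-1}$ vertices are colored red and blue, there is a red clique of size $a$ or a blue clique of size $b+1$. With $c\ge2$ colors, $c^{cn}$ vertices force a monochromatic clique of size $n$ (Erdős and Szekeres, 1935; Greenwood and Gleason, 1955).

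Let $\omega_\tau$ be the clique number of $\tau$, let $\rho_\tau=|R_\tau|$, and let $\omega=\max_\tau\omega_\tau$. Logarithms have base 2, and $\log^{(r)}$ is the $r$-fold logarithm. Put $T_0(x)=x$ and $T_{t+1}(x)=2^{T_t(x)}$, so that $\log^*n=\min\{t\ge0:n\le T_t(1)\}$. Our parameter is
$$\lambda(\mathcal G)=\min\{t\ge0:\ \omega_\tau\le T_t(\rho_\tau+9)\text{ for every }\tau\}.\tag{1}$$
Since $T_2(1)=4$ and $T_3(1)=16$, we have $\lambda(\mathcal G)\le\max(0,\log^*\omega-2)$. If some component has $\omega_\tau=\omega$ and $\rho_\tau=0$, we also have $\lambda(\mathcal G)\ge\log^*\omega-3$.

### 2.2 Causal learning with blocked links

The $j$th experiment *blocks* a set $F_j$ of links and *retains* the others. Its DAG $G_j=G-F_j$ is obtained by deleting the blocked edges, whatever their directions. The *targets* are the heads of the deleted edges. Their set $M_j$ is not known in advance, because it depends on the unknown directions. As in He and Geng (2016), the distribution in the experiment is
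$$P_j(X)=\prod_{v\notin M_j}P(v\mid pa(v))\prod_{v\in M_j}P_j(v\mid pa_{G_j}(v)),\tag{2}$$
where $P$ is the observational distribution and the new conditional distributions are arbitrary. Experiment $0$ is observational, so $F_0=\emptyset$. As in Hauser and Bühlmann (2014), it is not counted.

**Assumption 1.** Each $P_j$ is faithful to $G_j$, and conditional independence tests make no errors.

Thus experiment $j$ reveals the pattern of $G_j$. These patterns can contain more information than the union of their v-structures.

**Example 1.** Let $G$ have the edges $x\to y$, $y\to z$ and $x\to z$. Block $xz$ in one experiment and $yz$ in another. No v-structure is ever observed. But the first experiment shows that $y$ is not the last vertex, and the second shows that $x$ is not. Hence $x\to z\leftarrow y$ is identified.

## 3. The number of experiments needed for graph merging

In Section 3.1, we determine what a given set of experiments identifies. Section 3.2 presents the design, Section 3.3 proves the lower bound, and Section 3.4 treats limited adaptivity and randomization.

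### 3.1 Complete merging and the limit of identifiability

Given $F_0,\dots,F_m$, let $\mathcal C$ be the set of DAGs $G'$ such that $G'-F_j$ and $G_j$ have the same pattern for $j=0,\dots,m$. Call an edge of $G'\in\mathcal C$ *free* if it is covered in every $G'-F_j$ that contains it. Call $v\in W\subseteq X$ *removable from $W$* if, for every $j$,

- (i) $G_j$ has no v-structure $v\to u\leftarrow w$ with $u\in W$, and
- (ii) whenever $u,w\in W$ are distinct non-adjacent neighbors of $v$ in $G_j$, the triple $u\to v\leftarrow w$ is a v-structure of $G_j$.

Algorithm 1 applies the sink elimination of Dor and Tarsi (1992) to all the patterns at once.

> **Algorithm 1: Complete merging**
>
> **Input:** the patterns of $G_0,\dots,G_m$, and optionally a requested direction $b\to a$ for one link.
>
> 1. Set $W=X$.
> 2. For $i=p,\dots,1$, choose a vertex $v_i$ removable from $W$ and delete it from $W$. If $b\to a$ is requested, do not choose $b$ while $a\in W$. If no choice is possible, return "none".
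> 3. Return the skeleton of $G$ oriented along $(v_1,\dots,v_p)$.

The first part of the next theorem follows the argument of Chickering (1995). Mascaro and Castelletti (2023) prove a counterpart in which invariances between experiments are also observed.

**Theorem 1.**
1. *$\mathcal C$ is the set of DAGs obtained from $G$ by successive reversals of free edges.*
2. *Algorithm 1 runs in polynomial time. It returns a member of $\mathcal C$ that meets the request if there is one, and "none" otherwise.*

**Proof.** 1. By (F1), reversing a free edge does not leave $\mathcal C$. For the converse, let $G'\in\mathcal C$ differ from $G$. By induction on the number of differences, it suffices to find a free edge of $G$ that is reversed in $G'$.

Fix a topological order of $G$. Let $b$ be the first vertex with an incoming edge that is reversed in $G'$, and let $a$ be the last vertex such that $a\to b$ is reversed. Suppose that $D=G-F_j$ contains $a\to b$, and put $D'=G'-F_j$.

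Let $w\to a$ be in $D$. This edge is not reversed, so $D'$ contains $w\to a\leftarrow b$. This is not a v-structure of $D$, so $w$ and $b$ are adjacent in $D$. Acyclicity gives $w\to b$.

Now let $w\to b$ be in $D$, with $w\ne a$. Then $w$ and $a$ are adjacent in $D$, since otherwise $D'$ would contain $a\to b\leftarrow w$. Suppose that $a\to w$. Then $w$ lies between $a$ and $b$ in the order, so neither $a\to w$ nor $w\to b$ is reversed. This gives the cycle $a\to w\to b\to a$ in $G'$. Hence $w\to a$, and $a\to b$ is covered in $D$.

2. An ordering $(v_1,\dots,v_p)$ gives a member of $\mathcal C$ exactly when each $v_i$ is removable from $\{v_1,\dots,v_i\}$. Indeed, (i) says that every observed v-structure is reproduced, and (ii) says that no other is created. So any returned DAG is as claimed.

Suppose that a suitable ordering exists. A vertex removable from a set is removable from every subset containing it. Therefore, for any nonempty $W$, the last vertex of $W$ in that ordering is an allowed choice, and the algorithm never returns "none". Removability is checked by inspecting triples. ∎

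Running Algorithm 1 for both directions of each link therefore finds all identified directions. Some directions are never identified. The *source forest* of $G$ is the subgraph induced by the vertices $v$ such that $v$ and all its ancestors have at most one parent. Each of its trees is directed away from a root. A *re-rooting* of $G$ is obtained by choosing any root in each tree and directing the tree away from it. A *root edge* is a covered edge $a\to b$ with $pa(a)=\emptyset$.

**Proposition 2.** *The re-rootings of $G$ are the DAGs obtained by successive reversals of root edges. They belong to $\mathcal C$ for every choice of experiments. A vertex with at least two parents has the same parents in all of them.*

**Proof.** No edge enters the source forest from outside, so its vertices remain in the source forest after a re-rooting. Every other vertex keeps its parents. It is reached from a vertex with at least two parents by a directed path, possibly of length zero, that avoids the forest. So it remains outside.

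The root edges are exactly the forest edges that leave a root, and reversing one moves that root to a neighbor. This proves the first claim. A root edge is covered in every edge-deleted subgraph that contains it, so it is always free. ∎

In particular, re-rooting is an equivalence relation. A *strategy* chooses each $F_j$ from the earlier observations and finally outputs a DAG. It *succeeds* on $G$ if the output is a re-rooting of $G$. We let $m(\mathcal G)$ be the least worst-case number of experiments of a deterministic strategy that succeeds on every $G\in\mathcal G$.

**Remark.** After such a strategy, one ordinary hard intervention identifies $G$ completely. Properly 2-color the source forest and intervene on one color class. A link of the forest disappears exactly when its head is in that class.

### 3.2 A design with an iterated-logarithmic number of experiments

The design uses the following graphs, which come from the random construction of Erdős (1947).

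**Lemma 1.** *For each integer $s\ge10$ there is a graph $H_s$ on $2^s$ vertices in which every clique has at most $2s$ vertices, and every set of $q=32s+1$ vertices spans at least $4sq$ edges.*

**Proof.** Include each edge independently with probability $1/2$. The expected number of cliques of size $2s+1$ is at most
$$\frac{2^{s(2s+1)}}{(2s+1)!}\,2^{-s(2s+1)}=\frac1{(2s+1)!}.$$
A set of $q$ vertices contains $16sq$ pairs. By Hoeffding's inequality, it spans fewer than $4sq$ edges with probability at most $e^{-2sq}$. There are at most $2^{sq}/q!$ such sets, so the second property fails with probability at most $1/q!$. The two failure probabilities sum to less than one. ∎

Algorithm 2 gives each vertex $v$ a set $\sigma(v)$ of known parents, called its *signature*. All ties are broken by a fixed rule.

> **Algorithm 2: Orientation by peeling and signatures**
>
> **Input:** the chain components $\tau$ and the sets $R_\tau$, with the pattern of $G$.
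>
> 1. For each $\tau$, set $Z_\tau=\tau$ and $s_\tau=\lceil\log\omega_\tau\rceil$. Call $\tau$ *active* while $s_\tau>\rho_\tau+9$.
> 2. While some component is active, perform one *pass* on all active components together.
>    - (a) Properly color $Z_\tau$ with the vertices of $H_{s_\tau}$. Run one experiment. It retains a link exactly when both ends lie in the same active $Z_\tau$ and their colors are adjacent in $H_{s_\tau}$.
>    - (b) For $v\in Z_\tau$, let $K(v)$ be the set of $u$ such that $u\to v$ lies in a v-structure of this experiment. Put $L_\tau=\{v\in Z_\tau:|K(v)|\ge2s_\tau\}$.
>    - (c) Give each $v\in L_\tau$ a signature $\sigma(v)\subseteq K(v)$ of size $s_\tau$, so that vertices of $L_\tau$ adjacent in $G$ get different signatures. These vertices are now *peeled*.
>    - (d) Replace $Z_\tau$ by $Z_\tau\setminus L_\tau$, and $s_\tau$ by $5+\lceil\log s_\tau\rceil$.
> 3. Let $h=\max(0,\max_\tau(s_\tau-\rho_\tau))$. Properly color each $Z_\tau$ with pairs $(\sigma(v),\beta(v))$, where $\sigma(v)\subseteq R_\tau$ and $\beta(v)\in\{0,1\}^h$. For peeled vertices, let $\beta(v)$ be the zero vector.
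> 4. Run $1+h$ experiments in one batch. The *signature experiment* blocks exactly the links between $v$ and $\sigma(v)$, for all $v$. For $i=1,\dots,h$, the *$i$th bit experiment* retains exactly the links $uv$ with $\beta_i(u)\ne\beta_i(v)$.
> 5. Apply Algorithm 1 to all the observed patterns and return its output.

We first show that the required colorings exist.

**Lemma 2.** *Before and after every pass, the subgraph of the skeleton induced by $Z_\tau$ has clique number at most $2^{s_\tau}$. All steps of Algorithm 2 can be carried out.*

**Proof.** The bound holds initially. Suppose that it holds before a pass in which $\tau$ is active, and write $s=s_\tau\ge10$. By (F3), the coloring in step 2(a) exists. In step 2(c), each vertex has at least $\binom{2s}{s}\ge2^s$ possible signatures, so (F3) applies again.

Suppose that $Z_\tau\setminus L_\tau$ contains a clique of size $q=32s+1$. Its vertices have distinct colors, so at least $4sq$ of its links are retained. Hence one of its vertices $v$ has at least $4s$ parents in the experiment.

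A parent outside $K(v)$ is adjacent, in the experiment, to every other parent of $v$. So the parents outside $K(v)$ have distinct colors that form a clique of $H_s$, and there are at most $2s$ of them. Thus $|K(v)|\ge2s$, which contradicts $v\notin L_\tau$.

The new clique number is therefore at most $32s\le2^{5+\lceil\log s\rceil}$. Finally, step 3 has $2^{\rho_\tau+h}\ge2^{s_\tau}$ colors available. ∎

The next lemma shows that one signature experiment serves the vertices peeled in all passes.

**Lemma 3.** *After step 4, every free edge of $G$ is a root edge. This remains true if the loop in step 2 is stopped early.*

**Proof.** Let $a\to b$ be free. It is covered in $G_0=G$, so by (F1) its ends lie in one component $\tau$.

We claim that $a\notin\sigma(b)$. If $b$ is not peeled, then $\sigma(b)\subseteq R_\tau$, which does not contain $a$. If $b$ is peeled, each edge from $\sigma(b)$ to $b$ lies in a v-structure of some experiment. Such an edge is not covered there, so it is not free. This proves the claim.

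Every signature consists of parents of its vertex. Hence $\sigma(a)$ and $\sigma(b)$ are both subsets of $pa(a)$. In the signature experiment the parent set of each vertex $v$ is $pa(v)\setminus\sigma(v)$, so $a\to b$ is retained. Since the edge is free,
$$(pa(a)\setminus\sigma(b))\cup\{a\}=(pa(a)\setminus\sigma(a))\cup\{a\},$$
and therefore $\sigma(a)=\sigma(b)$.

This equality rules out three cases.

- The vertices $a,b$ were not peeled in the same pass, by step 2(c).
- They were not peeled in different passes. Signature sizes in $\tau$ strictly decrease, because $5+\lceil\log s\rceil<s$ for $s\ge10$.
- It is not the case that exactly one was peeled. Its signature would be a nonempty subset of $\tau$, and the other a subset of $R_\tau$.

So neither vertex is peeled, and step 3 gives $\beta_i(a)\ne\beta_i(b)$ for some $i$. The $i$th bit experiment retains $a\to b$. If $a$ had a parent $w$, that experiment would retain exactly one of $w\to a$ and $w\to b$, and $a\to b$ would not be covered in it. Hence $pa(a)=\emptyset$. ∎

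**Theorem 3.** *Under Assumption 1, Algorithm 2 succeeds on every $G\in\mathcal G$. It uses at most $\lambda(\mathcal G)+10$ experiments, and at most $\log^*\omega+8$.*

**Proof.** Every $G'\in\mathcal C$ produces the same run of the algorithm as $G$, so Lemma 3 applies to each of them. By Theorem 1 and Proposition 2, $\mathcal C$ is the set of re-rootings of $G$. Algorithm 1 returns one of them.

We now count the passes. Suppose that $\omega_\tau\le T_\ell(x)$ for integers $\ell\ge1$ and $x\ge9$. Initially $s_\tau\le T_{\ell-1}(x)$. For an integer $y\ge9$, the bound $s\le2^y+6$ implies $5+\lceil\log s\rceil\le y+6$. By induction,
$$\text{after }\ell-1\text{ passes, either }\tau\text{ is inactive or }s_\tau\le x+6.\tag{3}$$
Since $x+6\le2^{x-5}$, one more pass gives $s_\tau\le x$.

Taking $x=\rho_\tau+9$ and $\ell=\lambda(\mathcal G)$ shows that there are at most $\lambda(\mathcal G)$ passes. If $\lambda(\mathcal G)=0$, no component is ever active. At the end $h\le9$, which gives the first bound. The second follows when $\omega\ge3$, since then $\lambda(\mathcal G)\le\log^*\omega-2$. When $\omega\le2$, at most two experiments are used. ∎

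Given the graphs $H_s$, the algorithm runs in polynomial time, because $2^{s_\tau}\le2\omega$ throughout. By the proof of Lemma 1, a uniformly random graph can serve as $H_s$ except with probability at most $2/21!$.

### 3.3 A matching lower bound

We prove the lower bound for a stronger learner. An experiment is now a pair $(F,A)$. It blocks the links in $F$ and also performs a hard intervention on the vertices in $A$, which count as targets. Afterwards the learner receives a *full report*, consisting of

- the pattern and the exact distribution of the experiment,
- the set of targets, and
- the direction of every link of $G$ between a target and a non-target.

The last item is the information that invariance tests provide (Yang et al., 2018). The learner also knows $P$.

We first fix the distributions. Take binary variables and a positive $P$ that factorizes according to the members of $\mathcal G$. For an edge-deleted subgraph $D$ of a member of $\mathcal G$, let
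$$P_D(X)=\prod_{v\in X}P(v\mid pa_D(v)).\tag{4}$$
An experiment with DAG $D$ will have the distribution $P_D$, which is of the form (2).

**Lemma 4.** *The distribution $P$ can be chosen so that every $P_D$ is faithful to $D$.*

**Proof.** Fix $D$ and a conditional independence not implied by $D$. It holds in $P_D$ exactly when certain rational functions of the conditional probability tables of $P$ vanish. There is a positive binary distribution that factorizes according to $D$ and is faithful to it (Meek, 1995). It is an admissible choice of $P$, and for it $P_D=P$. So these functions are not all identically zero, and they vanish simultaneously only on a null set. There are finitely many graphs and independences. ∎

A *block* of a DAG is a clique $S$ whose vertices all have the same set $R$ of parents outside $S$. A *reordering* of $S$ orients the links inside $S$ along some ordering and leaves all other edges unchanged. Consecutive vertices of a block are joined by a covered edge. Hence, by (F1), all reorderings are Markov equivalent DAGs.

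If a subset $S'\subseteq S$ is placed first in $S$, it is a block with outside parents $R$. If one vertex $w$ is placed first and $S'$ next, then $S'$ is a block with outside parents $R\cup\{w\}$. In both cases the reorderings of $S'$ are among those of $S$.

The following observation is how each lower bound ends. Suppose that $\{a,b\}$ is a block with at least one outside parent. Then the head of the link $ab$ has at least two parents. By Proposition 2, no output is a re-rooting of both reorderings. The second and third vertices of any larger block form such a pair.

**Lemma 5.** *Let $S$ be a block and $(F,A)$ an experiment. Suppose that one of the following holds.*

- *(a) $S\subseteq A$.*
- *(b) $S\cap A=\emptyset$, every vertex of $S$ loses the same set $R_0$ of outside parents, and all links inside $S$ are retained.*
- *(c) As in (b), except that all links inside $S$ are blocked.*

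*Then all reorderings of $S$ give the same pattern and the same distribution. They give the same full report, except possibly in case (c) with $R_0=\emptyset$.*

**Proof.** In cases (a) and (c), the DAG of the experiment does not depend on the reordering. In case (b), $S$ is a block of that DAG, so its pattern does not depend on the reordering. By the chain rule, the factors of (4) belonging to $S$ multiply to $P(S\mid R\setminus R_0)$, and the other factors are fixed.

Whether a vertex outside $S$ is a target does not depend on the reordering. All vertices of $S$ are targets in case (a), and also whenever $R_0\ne\emptyset$. None of them is a target in case (b) with $R_0=\emptyset$. In these cases the target set is fixed, and no link inside $S$ joins a target to a non-target. ∎

In the exceptional case, the first vertex of $S$ is the only non-target in $S$, so the report exposes it. The next proof concedes this vertex as an additional known parent, and compensates by using the off-diagonal Ramsey bound.

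**Theorem 4.** *Every deterministic strategy that succeeds on all of $\mathcal G$ uses at least $\lambda(\mathcal G)-1$ experiments in the worst case. This holds even if hard interventions are allowed and full reports are given.*

**Proof.** We prove the following claim by induction on $m$.

*If $S$ is a block of a member of $\mathcal G$, with $\rho$ outside parents and $|S|^4\ge T_{m+1}(\rho+9)$, then every strategy with at most $m$ experiments fails on some reordering of $S$.*

The hypothesis implies $|S|\ge3$, so a strategy that makes no experiment fails. This covers $m=0$.

Let $m\ge1$, and let $(F,A)$ be the first experiment. Put
$$u=T_m(\rho+9),\qquad u'=T_m(\rho+10),\qquad a=\lceil u^{1/4}\rceil,\qquad b=\lceil (u')^{1/4}\rceil .$$
For $x\ge2$ we have $T_j(x)^2\le T_j(x^2)$, by induction on $j$ using $2y\le y^2$ for $y\ge2$. Also $(\rho+10)^2\le2^{\rho+9}$ and $b+1\le u'$. Therefore
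$$\log(b+1)\le T_{m-1}(\rho+10)\le\sqrt u .$$
Since $u\ge2^{\rho+9}\ge512$,
$$\log\big(2^{\rho+1}(b+1)^{a-1}\big)\le\rho+1+u^{3/4}\le\frac u{512}+\frac u{4.7}<\frac u4\le\log|S| .\tag{5}$$

Divide $S$ into classes. One class is $S\cap A$, and the other vertices are grouped by the set of outside parents that they lose. There are at most $2^{\rho+1}$ classes. By (5), one of them has at least $(b+1)^{a-1}$ vertices. By (F4), this class contains either $a$ vertices with none of their mutual links in $F$, or $b+1$ vertices with all of their mutual links in $F$.

In the first case, place these $a$ vertices first. They form a block $S'$ with $\rho$ outside parents and $|S'|^4\ge T_m(\rho+9)$. It satisfies (a) or (b) of Lemma 5.

In the second case, place one of the $b+1$ vertices, say $w$, first, and the other $b$ next. These $b$ vertices form a block $S'$ with $\rho+1$ outside parents and $|S'|^4\ge T_m(\rho+10)$. It satisfies (a), or (c) with $w\in R_0$.

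In both cases all reorderings of $S'$ give the same full report. The strategy continues from this report with at most $m-1$ experiments. By induction, it fails on some reordering of $S'$. This proves the claim.

Now suppose that $0\le m\le\lambda(\mathcal G)-2$. By (1), some component has $\omega_\tau>T_{m+1}(\rho_\tau+9)$. By (F2) and (F3), there is a member of $\mathcal G$ in which a largest clique of $\tau$ comes first in $\tau$. This clique is a block with outside parents $R_\tau$, and the claim applies to it. ∎

Theorems 3 and 4, together with the Remark in Section 3.1, give the main result.

**Corollary 5.** *For every Markov equivalence class $\mathcal G$,*
$$\lambda(\mathcal G)-1\le m(\mathcal G)\le\lambda(\mathcal G)+10 .$$
*If some component has $\omega_\tau=\omega$ and no outside parents, then*
$$\log^*\omega-4\le m(\mathcal G)\le\log^*\omega+8 .$$
*If hard interventions are also allowed, the optimal number of experiments for identifying the entire DAG lies between $\lambda(\mathcal G)-1$ and $\lambda(\mathcal G)+11$.*

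### 3.4 Limited adaptivity and randomization

We return to the experiments and observations of Section 2.2. A strategy has *$r$ rounds* if it runs at most $r$ batches of experiments, each chosen from the results of the earlier batches. Let $m_r(\omega)$ be the optimal number of experiments of a deterministic $r$-round strategy, maximized over the classes whose largest undirected clique has size $\omega$.

For hard interventions, one round is already optimal (Hauser and Bühlmann, 2014). Here each additional round takes another logarithm.

**Theorem 6.** *If $r\ge1$ and $\omega\ge T_r(9)$, then*
$$\log^{(r)}\omega-\log^{(r+1)}\omega-2\;\le\;m_r(\omega)\;\le\;\log^{(r)}\omega+r+7 .$$

**Proof.** For the upper bound, stop the loop of Algorithm 2 after at most $r-1$ passes. By Lemma 3 and the proof of Theorem 3, the algorithm still succeeds. Applying (3) with $\ell=r$ and $x=\lceil\log^{(r)}\omega\rceil$ gives $h\le x+6$. The number of experiments is at most $(r-1)+1+(x+6)$.

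For the lower bound, take the class of complete DAGs on $\omega$ vertices. Consider a successful strategy with at most $m$ experiments, so that $m\ge1$. Add empty rounds if necessary. We build nested blocks $X=S_0\supseteq\dots\supseteq S_{r-1}$, and write $n_i=|S_i|$.

Suppose that round $i$ has $t_i$ experiments. Color each link inside $S_{i-1}$ by the set of those experiments that block it. For $i<r$, let $S_i$ be a largest monochromatic clique, and place it first. By Lemma 5, all reorderings of $S_i$ give the same observations so far. By (F4),
$$n_{i-1}+1\le2^{\,m2^{t_i}(n_i+1)} .\tag{6}$$
This is also true if $t_i=0$, when $n_i=n_{i-1}$.

In the last round, fix $w\in S_{r-1}$. Suppose that two links $wa$ and $wb$ inside $S_{r-1}$ have the same color. Place $w,a,b$ first. The block $\{a,b\}$ then satisfies Lemma 5 in every experiment of this round, and the strategy fails. Hence $n_{r-1}-1\le2^{t_r}$, and so $n_{r-1}+1\le3\cdot2^{t_r}$.

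We deduce that
$$\omega\le T_r(m+\log m+2).\tag{7}$$
For $r=1$ this is immediate. For $r\ge2$, put $B=m2^m$ and $u_i=2B(n_i+1)$, and note that $2B\le2^B$. Since $t_{r-1}+t_r\le m$, inequality (6) gives $n_{r-2}+1\le2^{3B}$, so $u_{r-2}\le2^{4B}$. It also gives $u_{i-1}\le2B\,2^{u_i/2}\le2^{u_i}$. Therefore $\omega\le u_0\le T_{r-2}(2^{4B})$, which is (7).

If $m\le\log^{(r)}\omega$, then (7) yields the stated bound. Otherwise the bound is trivial. ∎

For hard interventions, randomization lowers the worst case over networks on $p$ variables from order $\log p$ to order $\log\log p$ (Hu et al., 2014). The deterministic bound $\log^*p+8$ admits no such improvement.

**Theorem 7.** *Let $0\le m\le\log^*p-5$. There is a class $\mathcal G$ on $p$ variables such that every randomized strategy with at most $m$ experiments succeeds with probability at most $e^{-2}$ on some $G\in\mathcal G$.*

**Proof.** Put $a_0=3$, $a_{i+1}=4^{a_i}$, $k=a_m$ and $N=3\cdot4^k$. Since $4a_{i+1}\le2^{4a_i}$, we have $4k\le T_m(16)$. Thus
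$$Nk\le2^{4k}\le T_{m+4}(1)<p .$$
Let the skeleton consist of $N$ disjoint cliques of size $k$, together with isolated vertices. Order the cliques independently and uniformly at random. By averaging, it suffices to bound the success probability of a deterministic strategy. We may assume that it makes exactly $m$ experiments.

We expose the orders gradually. Before experiment $j$, each *live* clique has a set $S$ of $a_{m-j+1}$ vertices that is known to come first. The orders inside these sets are unexposed, and everything else is exposed. Initially all cliques are live.

Once experiment $j$ is chosen, use (F4) to select in each $S$ a subset $S'$ of size $a_{m-j}$ whose links are all blocked or all retained. Expose whether $S'$ comes first. If it does, expose the order of $S\setminus S'$ and keep the clique live with the set $S'$. If it does not, expose the order of $S$, and the clique is no longer live.

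By Lemma 5, the exposed information determines the observed pattern, and hence the next experiment. Conditionally on this information, the orders inside the live sets remain independent and uniform. So the live cliques survive step $j$ independently, each with probability $\binom{a_{m-j+1}}{a_{m-j}}^{-1}$. The final number $Y$ of live cliques is therefore binomial with parameters $N$ and
$$\pi=\prod_{i=1}^m\binom{a_i}{a_{i-1}}^{-1}\ge2^{-(a_1+\dots+a_m)}\ge4^{-k}.$$

Each final live set has three vertices. By Proposition 2, a successful output must identify the last of them. The success probability is at most
$$E\,3^{-Y}=(1-2\pi/3)^N\le e^{-2}.\qquad∎$$

## 4. Numerical comparison

In this section, we evaluate the counts for a clique of size $\omega$ whose vertices share $\rho$ parents, these being pairwise non-adjacent sources. The entries of Table 1 are computed from the recursion in Algorithm 2. They are not simulation results.

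**Table 1.** Numbers of experiments.

| $\omega$ | $\rho$ | Successive values of $s_\tau$ | Algorithm 2 | Optimal hard or soft design |
|---|---|---|---|---|
| $2^4$ | 4 | 4 | 1 | 4 |
| $2^{10}$ | 8 | 10 | 3 | 10 |
| $2^8$ | 0 | 8 | 9 | 8 |
| $2^{16}$ | 0 | 16, 9 | 11 | 16 |
| $2^{2048}$ | 0 | 2048, 16, 9 | 12 | 2048 |

In the third row, the signature experiment blocks nothing and can be omitted. In the last three rows, the link between the first two vertices needs one additional hard intervention.

Signatures help even for small cliques when known parents are available. Without such parents, the gain appears only for cliques with thousands of vertices. We have not optimized the constants.

## 5. Discussion

In this paper, we have determined, up to an additive constant and for every Markov equivalence class, how many link-blocking experiments graph merging needs. The upper bound uses only the patterns learned from the separate experiments. The lower bound allows exact distributions, disclosed targets and hard interventions. All of these together therefore save at most eleven experiments.

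Two features of the model matter. First, a link is blocked without naming its head. If one could request the removal of $a\to b$ only when the edge has that direction, a single experiment would orient every link. Second, the new conditional distributions in (2) are unrestricted. A known parametric form for them could carry further information, and Theorem 4 does not cover such models.

Our results count experiments and assume error-free tests. The sample size needed by Algorithm 2 remains open, as do the exact additive constant and the optimum when each experiment may block only a few links.
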